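\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{{\mathbb R}}
\newcommand{\one}{{\mathbf 1}}

\begin{document}

\title[Worst case of alternating iterations]
{Worst-Case Convergence of Alternating Iterations with Proper Regular Splittings}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
An alternating iteration built from proper regular splittings of a
semi-monotone matrix is known to converge at least as fast as each of
its splittings. We ask how far this comparison can be improved.
Suppose that the matrix has rank $d$ and that $k$ splittings are
used, each with convergence factor at most $r\in(0,1)$. For every
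size and rank, we construct an example in which the alternating
scheme has convergence factor $r^{\lceil k/d\rceil}$. We prove that
this is the exact worst case if the matrix has full row or column
rank, if $d\le 2$, if $d$ divides $k$, or if $\lceil k/d\rceil$ is $1$
or a prime power. In the remaining cases, the exponent
$\lceil k/d\rceil$ is shown to be asymptotically exact as $r\to0$ and
as $r\to1$. The upper bounds come from the theorems of Helly and
Tverberg, including the topological form of the latter.
\end{abstract}
\maketitle

\section{Introduction}

Discretized integral equations, Neumann problems and Markov chain
models all lead to linear systems
\begin{equation}\label{sys}
Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m,
\end{equation}
whose matrix may be rectangular or rank deficient. One then looks for
the least squares solution of minimum norm, $A^\dag b$, where
$A^\dag$ is the Moore-Penrose inverse of $A$. Following Berman and
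Plemmons \cite{bp}, we call $A=U-V$ a {\it proper splitting} if $U$
has the same range and the same null space as $A$. They showed that
the scheme
\begin{equation}\label{single}
x^{i+1}=U^\dag Vx^i+U^\dag b
\end{equation}
then converges to $A^\dag b$ from every starting vector exactly when
the spectral radius $\rho(U^\dag V)$, its convergence factor, is less
than $1$. This is the case when $A$ is {\it semi-monotone}
($A^\dag\ge0$) and the splitting is {\it proper regular}
($U^\dag\ge0$ and $V\ge0$).

If several proper splittings $A=U_t-V_t$, $t=1,\dots,k$, are
available, they can be applied in turn:
\begin{equation}\label{alt}
x^{i+t/k}=U_t^\dag V_t\,x^{i+(t-1)/k}+U_t^\dag b,
\qquad t=1,\dots,k,\quad i=0,1,2,\dots.
\end{equation}
The same splitting may occur more than once in the list. The
iteration matrix of this {\it alternating scheme} is
\[
H=U_k^\dag V_k\cdots U_1^\dag V_1 .
\]
For two regular splittings of a nonsingular matrix with $A^{-1}\ge0$,
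Benzi and Szyld (Theorem 4.1, \cite{benz}) proved that
\begin{equation}\label{min}
\rho(H)\le\min_t\rho(U_t^\dag V_t).
\end{equation}
Their method was generalized by Climent and Perea \cite{cp}. Mishra
\cite{mishra} introduced the scheme (\ref{alt}) with $k=2$ for
rectangular matrices. He obtained (\ref{min}) for proper regular
splittings of a semi-monotone matrix under a condition on the range
and null space of $U_1+U_2-A$, assuming also that $A\ge0$ or that the
$U_t^\dag$ have positive row sums (Theorems 4.5 and 4.9,
\cite{mishra}). The comparison theorem behind this result was later
freed from the last two assumptions; see Theorem 3.3 of Nandi, Sahoo
and Mishra \cite{nsm} and the remark after it. The authors of
\cite{nsm} proved (\ref{min}) for $k=3$ with the group inverse, and
Shekhar and Sharma \cite{ss} did so for a further class of splittings
under additional hypotheses.

One step of (\ref{alt}) requires $k$ solves, whereas one step of
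(\ref{single}) requires one. The bound (\ref{min}) promises nothing
in return for the extra work. {\it Our aim is to find how much
alternation is guaranteed to gain, and hence how far (\ref{min}) can
be improved.} The answer is governed by the rank $d$ of $A$. Consider
$k$ proper regular splittings of a semi-monotone matrix, with
$\rho(U_t^\dag V_t)\le r<1$ for all $t$. We construct examples of
every size and rank with
\[
\rho(H)=r^{\lceil k/d\rceil}.
\]
We then prove that $\rho(H)$ is never larger than this, provided that
$A$ has full row or column rank, or $d\le2$, or $d$ divides $k$, or
$\lceil k/d\rceil$ is $1$ or a prime power. Thus $d$ splittings
together may achieve no more than one of them, but $d+1$ splittings
always achieve $r^2$. In the other cases we do not obtain the exact
worst case. We show there that its exponent lies between $k/d$ and
$\lceil k/d\rceil$, and tends to $\lceil k/d\rceil$ as $r\to0$ and as
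$r\to1$. We know of no earlier bound for alternating iterations of
this rank-dependent kind.

The paper is arranged as follows. Section 2 fixes the notation and
states the results that we quote. Section 3 attaches to a family of
proper regular splittings a continuous map from a simplex into a
space of dimension $d-1$. Section 4 contains the examples and derives
the upper bounds from that map. Section 5 compares the outcome with
the earlier work.

\section{Prerequisites}

All matrices are real. The range, null space and transpose of $A$ are
written $R(A)$, $N(A)$ and $A^T$, and $P_L$ is the orthogonal
projector on a subspace $L$. The standard unit vectors are
$e_1,e_2,\dots$, and $\one$ is the vector of ones. We use
$\rho(FG)=\rho(GF)$ whenever both products are defined.

\subsection{Generalized inverses}
The matrix $A^\dag$ is the unique $G$ such that $AGA=A$, $GAG=G$, and
$AG$ and $GA$ are symmetric. It satisfies $AA^\dag=P_{R(A)}$,
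$A^\dag A=P_{R(A^T)}$ and $(A^T)^\dag=(A^\dag)^T$; see \cite{ben}. If
$X$ and $Y$ have orthonormal columns and $B$ is nonsingular, the
definition gives
\begin{equation}\label{embed}
(XBY^T)^\dag=YB^{-1}X^T .
\end{equation}

\subsection{Non-negative matrices}
Inequalities between matrices or vectors are entrywise. The zero
matrix counts as non-negative, and $B>0$ means that every entry of
$B$ is positive.

\begin{thm}\label{perron} (Theorems 2.20 and 3.15, \cite{var})\\
Let $B\ge0$ be square. Then $Bz=\rho(B)z$ for some nonzero $z\ge0$.
If $\rho(B)<1$, then $(I-B)^{-1}=\sum_{l\ge0}B^l\ge0$.
\end{thm}

\subsection{Proper splittings}
If $A=U-V$ is a proper splitting, then
\begin{equation}\label{proj}
UU^\dag=AA^\dag\qquad\text{and}\qquad U^\dag U=A^\dag A .
\end{equation}

\begin{defn} (Definitions 1.1 and 1.2, \cite{jena})
A proper splitting $A=U-V$ with $U^\dag\ge0$ is {\it proper regular}
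if $V\ge0$, and {\it proper weak regular} if $U^\dag V\ge0$.
\end{defn}

\begin{thm}\label{conv} (\cite{bp}; Theorem 3.5, \cite{mishra})\\
For a proper weak regular splitting $A=U-V$, and in particular for a
proper regular one, $A^\dag\ge0$ is equivalent to $\rho(U^\dag V)<1$.
\end{thm}

\subsection{Intersection theorems}
Let
\[
\Delta_k=\{\theta\in\R^k:\ \theta\ge0,\ \theta_1+\dots+\theta_k=1\}
\]
be the simplex with $k$ vertices. The {\it support} of $\theta$ is
$\{t:\theta_t>0\}$.

\begin{thm}\label{helly} (Helly; Theorem 1.3.2, \cite{mat})\\
Finitely many convex subsets of $\R^{d-1}$ have a common point if any
$d$ or fewer of them have one.
\end{thm}

\begin{thm}\label{tverberg}
Let $q,d\ge1$ and $k\ge(q-1)d+1$, and let $f:\Delta_k\to\R^{d-1}$ be
continuous. There are points $\theta^1,\dots,\theta^q\in\Delta_k$
with pairwise disjoint supports and $f(\theta^1)=\dots=f(\theta^q)$
in each of the following cases:\\
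(i) $f$ is affine;\\
(ii) $q$ is a prime power;\\
(iii) $q=1$ or $d\le2$.
\end{thm}

Case (i) is Tverberg's theorem \cite{tv}. By Carath\'eodory's theorem,
each support can then be taken to have at most $d$ elements. Case
(ii) is the topological Tverberg theorem, due to B\'ar\'any, Shlosman
and Sz\H{u}cs \cite{bss} for primes, and to \"Ozaydin (unpublished)
and Volovikov \cite{vol} for prime powers. Case (iii) is trivial when
$q=1$ or $d=1$. When $d=2$, order $2q-1$ vertices by their values
under $f$. For each $i<q$, the value at the $q$th vertex is also
attained on the edge joining the $i$th vertex to the $(2q-i)$th.

\section{Families of Proper Regular Splittings}

For proper splittings $A=U_t-V_t$, $t=1,\dots,k$, we write from now on
\[
T_t=U_t^\dag V_t,\qquad S_t=V_tU_t^\dag,\qquad \rho_t=\rho(T_t),
\qquad H=T_k\cdots T_1 .
\]
The identities in the first lemma are standard (compare Theorem 3.3,
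\cite{ss}). We include their short proof.

\begin{lem}\label{ident}
Let $A=U_t-V_t$, $t=1,\dots,k$, be proper splittings. Then\\
(a) $T_tA^\dag=A^\dag S_t=A^\dag-U_t^\dag$;\\
(b) $R(S_t)\subseteq R(A)$ and $N(A^\dag)\subseteq N(S_t)$;\\
(c) $\rho(H)=\rho(S_k\cdots S_1)$.
\end{lem}

\begin{proof}
By (\ref{proj}), we have $T_t=A^\dag A-U_t^\dag A$,
$S_t=AA^\dag-AU_t^\dag$ and
$U_t^\dag AA^\dag=U_t^\dag=A^\dag AU_t^\dag$. These give (a), and also
$AA^\dag S_t=S_t=S_tAA^\dag$, which implies (b). By (a),
$T_t=A^\dag S_tA$. Hence $H=A^\dag S_k\cdots S_1A$, and
$\rho(H)=\rho(S_k\cdots S_1AA^\dag)=\rho(S_k\cdots S_1)$.
\end{proof}

For each splitting there is a linear functional which that splitting
contracts and which no other splitting increases. The next lemma
interpolates between these functionals by entrywise geometric means.
This use of H\"older's inequality is familiar from Kingman's theorem
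on the log-convexity of the spectral radius \cite{king}.

\begin{lem}\label{mean}
Let $A=U_t-V_t$, $t=1,\dots,k$, be proper regular splittings of a
semi-monotone matrix $A\in\R^{m\times n}$, and let $\rho_t<r_t<1$.
Then there is a continuous map $h:\Delta_k\to\R^m$ such that, for
every $\theta\in\Delta_k$,\\
(a) $h(\theta)^Tz>0$ for every nonzero $z\ge0$ in $R(A)$;\\
(b) $h(\theta)^TS_t\le r_t^{\theta_t}\,h(\theta)^T$ for $t=1,\dots,k$.
\end{lem}

\begin{proof}
For $s=1,\dots,k$, put $y_s^T=\one^T(r_sI-T_s)^{-1}$. Then $y_s>0$ by
Theorem \ref{perron}, and $y_s^TT_s=r_sy_s^T-\one^T\le r_sy_s^T$. Let
$h_s^T=y_s^TA^\dag$. Since $A^\dag\ge0$ and $U_t^\dag\ge0$, Lemma
\ref{ident} (a) yields
\begin{equation}\label{vertex}
h_s^TS_s=y_s^TT_sA^\dag\le r_sh_s^T,\qquad
h_s^TS_t=h_s^T-y_s^TU_t^\dag\le h_s^T
\end{equation}
for all $s$ and $t$. Let $J$ be the set of indices of the nonzero
columns of $A^\dag$. Each $h_s$ is positive on $J$ and zero elsewhere.
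Define
\begin{equation}\label{geo}
h(\theta)_j=\prod_{s=1}^k(h_s)_j^{\theta_s}\quad(j\in J),\qquad
h(\theta)_j=0\quad(j\notin J).
\end{equation}
This map is continuous. A nonzero $z\in R(A)$ has $A^\dag z\ne0$, so
it has a nonzero entry in $J$. This proves (a).

If $j\notin J$, then $S_te_j=0$ by Lemma \ref{ident} (b), and the
$j$th entries on both sides of (b) vanish. Let $j\in J$. As
$S_t\ge0$, H\"older's inequality and (\ref{vertex}) give
\[
(h(\theta)^TS_t)_j=\sum_{i\in J}(S_t)_{ij}\prod_s(h_s)_i^{\theta_s}
\le\prod_s(h_s^TS_t)_j^{\theta_s}
\le r_t^{\theta_t}\prod_s(h_s)_j^{\theta_s},
\]
where $s$ runs over the support of $\theta$. This is (b).
\end{proof}

The vectors $h(\theta)$ need not lie in $R(A)$. However, we only apply
them to vectors of $R(A)$, and this is how the rank enters. Keep the
assumptions of Lemma \ref{mean}, let $d$ be the rank of $A$, and
suppose that $\lambda=\rho(H)>0$. By Theorem \ref{perron} and Lemma
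\ref{ident} (c), there is a nonzero $z_0\ge0$ with
$S_k\cdots S_1z_0=\lambda z_0$. Put
\[
z_t=S_tz_{t-1}\quad(t=1,\dots,k),\qquad\text{so that}\qquad
z_k=\lambda z_0 .
\]
The vectors $z_0,\dots,z_k$ are non-negative and nonzero, and they lie
in $R(A)$ by Lemma \ref{ident} (b). The set
\[
E=\{y\in R(A):\ y^Tz_0=1,\ y^Tz_t>0\text{ for }t=1,\dots,k\}
\]
is convex and lies in an affine space of dimension $d-1$. For
$a\ge0$, define its convex subsets
\[
C_t(a)=\{y\in E:\ y^Tz_t\le r_t^{\,a}\,y^Tz_{t-1}\},
\qquad t=1,\dots,k.
\]
Finally, let
\begin{equation}\label{fmap}
f(\theta)=\frac{P_{R(A)}h(\theta)}{h(\theta)^Tz_0},
\qquad\theta\in\Delta_k .
\end{equation}

\begin{lem}\label{key}
In the setting just described, $f$ is a continuous map from
$\Delta_k$ to $E$, and\\
(a) $f(\theta)\in C_t(a)$ whenever $0\le a\le\theta_t$;\\
(b) $1=f(\theta)^Tz_0\ge f(\theta)^Tz_1\ge\dots\ge f(\theta)^Tz_k=\lambda$;\\
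(c) if $C_1(a_1),\dots,C_k(a_k)$ have a common point, then
$\lambda\le r_1^{a_1}\cdots r_k^{a_k}$.
\end{lem}

\begin{proof}
Since $z_t\in R(A)$, we have
$f(\theta)^Tz_t=h(\theta)^Tz_t/h(\theta)^Tz_0$. By Lemma \ref{mean}
(a), the map $f$ is therefore well defined and continuous, with values
in $E$. Post-multiplying Lemma \ref{mean} (b) by $z_{t-1}\ge0$ and
using $r_t^{\theta_t}\le r_t^a$, we get (a). Part (b) is the case
$a=0$. For a common point $y$ as in (c),
\[
\lambda=\frac{y^Tz_k}{y^Tz_0}
=\prod_{t=1}^k\frac{y^Tz_t}{y^Tz_{t-1}}\le\prod_{t=1}^kr_t^{a_t}.
\qedhere
\]
\end{proof}

One might hope to replace a splitting of rank $d$ by a splitting of a
nonsingular $d\times d$ matrix, by means of non-negative factors. The
next example shows that this is not always possible.

\begin{ex}
Let $P$ be the $6\times6$ cyclic shift, $B=(I+P)/2$ and $0<r<1$. Put
$U=B^\dag$, $V=rB$ and $A=U-V$. The matrix $B$ is normal, of rank $5$,
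with $\rho(B)=1$. The matrix $A$ vanishes on $N(B)$, and it multiplies
an eigenvector of $B$ with eigenvalue $\beta\ne0$ by
$(1-r\beta^2)/\beta\ne0$. So $A=U-V$ is a proper regular splitting of
a matrix of rank $5$. Its iteration matrix is $T=r(I+2P+P^2)/4$, and
$A^\dag\ge0$ by Theorem \ref{conv}. We have $T_{ii}>0$, and
$T_{ij}T_{ji}=0$ for $i\ne j$. Hence a rank one matrix between $0$ and
$T$ has at most one positive diagonal entry. It follows that $T$ is
not a product of non-negative matrices of orders $6\times5$ and
$5\times6$.
\end{ex}

\section{Application to the Worst Case of Alternating Iterations}

We begin with the examples, which limit every possible improvement of
(\ref{min}). They consist of Gauss-Seidel sweeps around a directed
cycle, each sweep starting at a different unknown.

\begin{thm}\label{lower}
Let $1\le d\le\min\{m,n\}$, $k\ge1$ and $0<r<1$. There is a matrix
$A\in\R^{m\times n}$ of rank $d$, with $A^\dag>0$, which has proper
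regular splittings $A=U_t-V_t$, $t=1,\dots,k$, such that
\[
\rho_1=\dots=\rho_k=r\qquad\text{and}\qquad
\rho(H)=r^{\lceil k/d\rceil}.
\]
\end{thm}

\begin{proof}
We read the subscripts of unit vectors in $\R^d$ modulo $d$, and write
$[l]\in\{0,\dots,d-1\}$ for the residue of $l$. Let $\omega=r^{1/d}$,
and let $P$ be the $d\times d$ matrix with $Pe_i=e_{i+1}$. Put
\[
A_0=I-\omega P,\qquad N_t=\omega\,e_{t+1}e_t^T,\qquad M_t=A_0+N_t .
\]
Then $A_0^{-1}=\sum_{l\ge0}\omega^lP^l>0$. The matrix $I-M_t$ sends
$e_t$ to $0$ and every other $e_i$ to $\omega e_{i+1}$. It is
therefore nilpotent, and
\[
M_t^{-1}e_i=\sum_{l=0}^{[t-i]}\omega^le_{i+l}\ge0 .
\]
Consequently $K_t=N_tM_t^{-1}$ satisfies
\begin{equation}\label{cycle}
K_te_i=\omega^{1+[t-i]}e_{t+1}.
\end{equation}
So $K_t$ has rank one and $K_te_{t+1}=\omega^de_{t+1}$, which gives
$\rho(K_t)=r$. By (\ref{cycle}), we also have
$K_1e_{k+1}=\omega^{1+[-k]}e_2$ and $K_te_t=\omega e_{t+1}$. Hence
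\[
K_k\cdots K_1e_{k+1}=\omega^{k+[-k]}e_{k+1}
=r^{\lceil k/d\rceil}e_{k+1}.
\]
This product has rank one, so its spectral radius is
$r^{\lceil k/d\rceil}$.

Divide $\{1,\dots,m\}$ into $d$ non-empty groups, and let the columns
of $X\in\R^{m\times d}$ be their indicator vectors, scaled to unit
length. Form $Y\in\R^{n\times d}$ in the same way. Put
\[
A=XA_0Y^T,\qquad U_t=XM_tY^T,\qquad V_t=XN_tY^T .
\]
Both $A$ and $U_t$ have range $R(X)$ and null space $N(Y^T)$. Clearly
$V_t\ge0$, and (\ref{embed}) gives $A^\dag>0$, $U_t^\dag\ge0$ and
$S_t=XK_tX^T$. Thus $\rho_t=\rho(K_t)$, and
$\rho(H)=\rho(K_k\cdots K_1)$ by Lemma \ref{ident} (c).
\end{proof}

For $k\le d$, these examples give equality in (\ref{min}). The extra
hypotheses of Theorem 4.9, \cite{mishra} do not exclude them. Indeed,
every $U_t^\dag$ has positive row sums. For $k=2\le d$, we have
$U_1+U_2-A=X(A_0+N_1+N_2)Y^T$, where the middle factor differs from
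$I$ by a nilpotent matrix. So $U_1+U_2-A$ has the range and null space
of $A$.

We turn to upper bounds. The first one holds for all $k$ and $d$.

\begin{thm}\label{product}
Let $A=U_t-V_t$, $t=1,\dots,k$, be proper regular splittings of a
semi-monotone matrix $A\in\R^{m\times n}$ of rank $d\ge1$. Then
\[
\rho(H)\le(\rho_1\rho_2\cdots\rho_k)^{1/d}<1 .
\]
\end{thm}

\begin{proof}
Each $\rho_t$ is less than $1$ by Theorem \ref{conv}. We may assume
that $\rho(H)>0$. Choose $r_t\in(\rho_t,1)$ and consider the convex
sets $C_t(1/d)$, $t=1,\dots,k$. Let $Q$ be a non-empty set of at most
$d$ indices, and let $\theta_t=1/|Q|$ for $t\in Q$ and $\theta_t=0$
otherwise. By Lemma \ref{key} (a), the point $f(\theta)$ lies in
$C_t(1/d)$ for every $t\in Q$. By Theorem \ref{helly}, all $k$ sets
have a common point. Lemma \ref{key} (c) now gives
$\rho(H)\le(r_1\cdots r_k)^{1/d}$, and we let $r_t\to\rho_t$.
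\end{proof}

In words, the rate of convergence per solve, $-\frac1k\log\rho(H)$, is
at least $1/d$ times the mean of the individual rates $-\log\rho_t$.
By Theorem \ref{lower}, the factor $1/d$ is attained whenever $d$
divides $k$. For other $k$, the examples have the exponent
$\lceil k/d\rceil$ in place of $k/d$. The next result accounts for
this rounding.

\begin{thm}\label{round}
Let $A=U_t-V_t$, $t=1,\dots,k$, be proper regular splittings of a
semi-monotone matrix $A\in\R^{m\times n}$ of rank $d\ge1$. Let
$\sigma_1\le\dots\le\sigma_k$ be the numbers $\rho_t$ in increasing
order, and let $q\ge1$ be an integer with $p=(q-1)d+1\le k$. Suppose
that $q$ is $1$ or a prime power, or that $d\le2$, or that
$d=\min\{m,n\}$. Then
\[
\rho(H)\le\sigma_{p-q+1}\,\sigma_{p-q+2}\cdots\sigma_p .
\]
\end{thm}

\begin{proof}
The splittings $A^T=U_t^T-V_t^T$ of the semi-monotone matrix $A^T$ are
proper regular. Their iteration matrices are $S_t^T$, with spectral
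radii $\rho_t$. Applied in reverse order, they give the matrix
$(S_k\cdots S_1)^T$, whose spectral radius is $\rho(H)$. So in the
case $d=\min\{m,n\}$ we may assume that $d=m$.

We may also assume that $\rho(H)>0$. Put $r_t=\rho_t+\epsilon$, where
$\epsilon>0$ is so small that all $r_t<1$. Let $Q$ be a set of $p$
indices $t$ whose $\rho_t$ are $\sigma_1,\dots,\sigma_p$. We claim
that there are $\theta^1,\dots,\theta^q\in\Delta_k$, with pairwise
disjoint supports contained in $Q$, such that
\begin{equation}\label{same}
f(\theta^1)=\dots=f(\theta^q).
\end{equation}
If $q$ is $1$ or a prime power, or if $d\le2$, this is Theorem
\ref{tverberg} for the restriction of $f$ to the face of $\Delta_k$
spanned by $Q$. If $d=m$, then $A^\dag$ has no zero column, and by
(\ref{geo}) the map
\[
\theta\mapsto\Big(\log\frac{h(\theta)_j}{h(\theta)_d}\Big)_{j=1}^{d-1}
\in\R^{d-1}
\]
is affine. Theorem \ref{tverberg} (i) on the same face gives points
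$\theta^i$ for which the vectors $h(\theta^i)$ are proportional. By
(\ref{fmap}), this again yields (\ref{same}).

Let $y$ be the common value in (\ref{same}), and put
$a=\theta^1+\dots+\theta^q$. The supports are disjoint, so each $a_t$
equals $\theta^i_t$ for some $i$. Hence $y\in C_t(a_t)$ for every $t$,
by Lemma \ref{key} (a). Let $t_i$ maximize $r_t$ over the support of
$\theta^i$. By Lemma \ref{key} (c),
\[
\rho(H)\le\prod_{i=1}^q\prod_{t=1}^kr_t^{\theta^i_t}
\le\prod_{i=1}^qr_{t_i}
\le\prod_{l=p-q+1}^{p}(\sigma_l+\epsilon),
\]
because $t_1,\dots,t_q$ are distinct elements of $Q$. Now let
$\epsilon\to0$.
\end{proof}

The case $q=1$ is the known bound (\ref{min}), with no condition on
row sums or on $U_1+U_2-A$. The case $q=2$ says that
$\rho(H)\le\sigma_d\sigma_{d+1}$ whenever $k>d$.

For general continuous maps, the conclusion of Theorem \ref{tverberg}
fails in high dimensions when $q\ge2$ is not a prime power, as Frick
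\cite{frick} deduced from work of Mabillard and Wagner. The affine
case still gives two estimates which hold for every $q$.

\begin{thm}\label{allq}
Let $A=U_t-V_t$, $t=1,\dots,k$, be proper regular splittings of a
semi-monotone matrix $A\in\R^{m\times n}$ of rank $d\ge1$. Let $0<r<1$
and $q=\lceil k/d\rceil$. If $\rho_t\le r$ for all $t$, then\\
(a) $\rho(H)\le d^{\,k}r^q$;\\
(b) $\rho(H)\le r/(r+q(1-r))$.
\end{thm}

\begin{proof}
Both bounds are continuous in $r$, so we may assume that $\rho_t<r$
for all $t$, and take $r_t=r$. We may also assume that
$\lambda=\rho(H)>0$. Note that $\lambda<1$ and $k\ge(q-1)d+1$.

(a) The points $z_t/\one^Tz_t$, $t=1,\dots,k$, lie in an affine space
of dimension $d-1$. By Theorem \ref{tverberg} (i), there are disjoint
non-empty sets $Q_1,\dots,Q_q\subseteq\{1,\dots,k\}$ of size at most
$d$, numbers $c_t>0$ and a vector $z$ such that
\begin{equation}\label{common}
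z=\sum_{t\in Q_i}c_tz_t,\qquad i=1,\dots,q.
\end{equation}
Put $c_t=0$ for the other indices, and let $c_s$ be the largest of the
$c_t$. Define
\[
\gamma_0=\lambda c_s,\qquad\gamma_t=\max\{\gamma_{t-1},c_t\},\qquad
g_t=\gamma_t/\gamma_{t-1}\qquad(t=1,\dots,k).
\]
Then $g_t\ge1$ and $g_1\cdots g_k=\gamma_k/\gamma_0=1/\lambda$.

Take any $\theta\in\Delta_k$ and put $y=f(\theta)$. By
(\ref{common}), $c_ty^Tz_t\le y^Tz$ for $t=1,\dots,k$. By Lemma
\ref{key} (b), the numbers $y^Tz_t$ are non-increasing. Thus
$\gamma_0y^Tz_0=c_sy^Tz_k\le c_sy^Tz_s\le y^Tz$, and induction on $t$
gives
\[
\gamma_t\,y^Tz_t\le y^Tz,\qquad t=0,\dots,k.
\]
Fix $i$. By (\ref{common}), some $t\in Q_i$ has
$y^Tz\le d\,c_ty^Tz_t$. For this $t$,
\[
\gamma_{t-1}y^Tz_{t-1}\le y^Tz\le d\,\gamma_ty^Tz_t
\le d\,\gamma_t\,r^{\theta_t}y^Tz_{t-1}.
\]
So for every $\theta\in\Delta_k$ there is a $t\in Q_i$ with
$\theta_t\le\alpha_t$, where $\alpha_t=\log(dg_t)/\log(1/r)\ge0$. This
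forces $\sum_{t\in Q_i}\alpha_t\ge1$, since otherwise some
$\theta\in\Delta_k$ has $\theta_t>\alpha_t$ for all $t\in Q_i$. Hence
$\prod_{t\in Q_i}(dg_t)\ge1/r$. Multiplying over $i$, we obtain
$r^{-q}\le\prod_{t=1}^k(dg_t)=d^{\,k}/\lambda$.

(b) Apply Theorem \ref{tverberg} (i) to the affine map
$\theta\mapsto\sum_s\theta_sf(e_s)$. We get points
$\theta^1,\dots,\theta^q$ with disjoint supports and a common image
$y$. Put $a=\theta^1+\dots+\theta^q$. By Lemma \ref{key}, we have
$f(e_s)^T(z_{t-1}-z_t)\ge0$ for all $s$ and $t$, and
\[
f(e_t)^T(z_{t-1}-z_t)\ge(r^{-1}-1)f(e_t)^Tz_t\ge(r^{-1}-1)\lambda .
\]
For a given $t$, write $y=\sum_s\theta^i_sf(e_s)$ with $i$ chosen so
that $\theta^i_t=a_t$. Then
$y^T(z_{t-1}-z_t)\ge a_t(r^{-1}-1)\lambda$. Summing over $t$ gives
$1-\lambda\ge q(r^{-1}-1)\lambda$, which is (b).
\end{proof}

We can now put the examples and the upper bounds together.

\begin{thm}\label{main}
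Let $1\le d\le\min\{m,n\}$, $k\ge1$ and $q=\lceil k/d\rceil$. For
$0<r<1$, let $w(r)$ be the supremum of $\rho(H)$ over all
semi-monotone $A\in\R^{m\times n}$ of rank $d$ and all lists of $k$
proper regular splittings of $A$ with $\rho_t\le r$ for every $t$.\\
(a) We have $w(r)=r^q$, and the supremum is attained, if
$d=\min\{m,n\}$, or $d\le2$, or $d$ divides $k$, or $q$ is $1$ or a
prime power. In particular, this holds whenever $k\le5d$.\\
(b) In all cases,
\[
r^q\le w(r)\le
\min\Big\{r^{k/d},\ d^{\,k}r^q,\ \frac{r}{r+q(1-r)}\Big\},
\]
and $\log w(r)/\log r\to q$ both as $r\to0$ and as $r\to1$.
\end{thm}

\begin{proof}
Theorem \ref{lower} gives examples with $\rho(H)=r^q$. The reverse
inequality in (a) follows from Theorem \ref{product} if $d$ divides
$k$, and from Theorem \ref{round} in the other cases. The upper bounds
in (b) are Theorems \ref{product} and \ref{allq}. The second of them
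gives the limit as $r\to0$. The third gives the limit as $r\to1$,
since $\log(1+q(r^{-1}-1))/\log r^{-1}\to q$.
\end{proof}

For two proper weak regular splittings of a semi-monotone matrix,
Theorem 4.2, \cite{mishra} asserts only that $\rho(H)<1$. The
following example shows that our upper bounds do not extend to that
class.

\begin{ex}\label{weak}
Let $0<a<1$ and
\[
A=\begin{bmatrix}1&-a\\-a&1\end{bmatrix},\qquad
U_1=\begin{bmatrix}1&0\\-a&1-a^2\end{bmatrix},\qquad
U_2=\begin{bmatrix}1-a^2&-a\\0&1\end{bmatrix}.
\]
All three matrices have non-negative inverses. With $V_t=U_t-A$, we
get
\[
T_1=\begin{bmatrix}0&a\\0&0\end{bmatrix},\qquad
T_2=\begin{bmatrix}0&0\\a&0\end{bmatrix},\qquad
H=\begin{bmatrix}0&0\\0&a^2\end{bmatrix}.
\]
Both splittings are proper weak regular and $\rho_1=\rho_2=0$, but
$\rho(H)=a^2$ can be any number in $(0,1)$.
\end{ex}

On the other hand, the condition $V_t\ge0$ entered our proofs only
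through $T_t\ge0$ and $S_t\ge0$. So Theorems \ref{product},
\ref{round} and \ref{allq} remain true for proper weak regular
splittings which also satisfy $V_tU_t^\dag\ge0$.

The smallest case not covered by Theorem \ref{main} (a) is that of
$16$ splittings of a matrix of rank $3$ with $m,n\ge4$. We have not
been able to decide the following.

\begin{center}
{\it Is $w(r)=r^{\lceil k/d\rceil}$ for all $m$, $n$, $d$ and $k$?}
\end{center}

\section{Conclusions}

We have studied how far the comparison theorem of Benzi and Szyld
\cite{benz}, in the rectangular form given by Mishra \cite{mishra},
can be improved. For $k$ proper regular splittings of a semi-monotone
matrix of rank $d$, the findings are these.

\begin{itemize}
\item If $k\le d$, the bound by the smallest individual spectral
radius is attained, for every value of that radius in $(0,1)$
(Theorem \ref{lower}). In particular, Theorem 4.9, \cite{mishra} is
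sharp in every rank $d\ge2$.

\item If $k>d$, that bound can be improved. We always have
$\rho(H)\le\sigma_d\sigma_{d+1}$ and
$\rho(H)^d\le\rho_1\cdots\rho_k$ (Theorems \ref{round} and
\ref{product}).

\item If all $\rho_t\le r$, the worst case is exactly
$r^{\lceil k/d\rceil}$ for full row or column rank, for $d\le2$, for
$k$ a multiple of $d$, and for $\lceil k/d\rceil$ equal to $1$ or a
prime power. In the other cases this exponent is established only in
the limits $r\to0$ and $r\to1$ (Theorem \ref{main}).
\end{itemize}

These are statements about the worst case, and alternation may do much
better on a particular system. They do show that (\ref{min}) alone
does not justify the extra solves. In the examples of Theorem
\ref{lower} with $k=d$, a full alternating step has convergence factor
$r$, while $d$ steps of any one of its splittings have factor $r^d$.

\end{document}
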